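# Nonadaptive Grouped Probing with Nearly Linear Decoding for Robust Edge-Preserving Image Restoration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We describe a randomized method for building a fast model of a shift-variant blur that is available only through forward and back projections. We assume only that the absolute row and column sums of the $n\times n$ system matrix are at most one. From $O(\rho^{-2}\log^{11}n)$ projections of test patterns, all drawn in advance, the method recovers the matrix to within $\rho$ in spectral norm with high probability. For fixed $\rho$, decoding time and storage are nearly linear in $n$. The exponent of $\rho$ in the number of projections is optimal, even among adaptive methods. As a consequence, restoration with convex Huber-type potentials takes $\tilde O(\kappa^{2/3})$ projections and $\tilde O(n\kappa^{7/3})$ further operations in exact arithmetic, where $\kappa$ is the ratio of the initial RMS error to the gray-level tolerance. Among algorithms that use only projections, deterministic ones need order $\kappa$ projections in the worst case, and randomized ones cannot improve the exponent $2/3$.

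**Keywords:** Image restoration, shift-variant blur, matrix probing, robust estimation, matrix-vector complexity.

## I. INTRODUCTION

Image restoration starts from measurements $y=Ax+\text{noise}$, where $x\in\mathbb R^p$ lists the pixel values and the blur $A$ may vary across the image. To resist outliers and retain edges, one applies nonquadratic potentials both to the data misfit and to the differences $Cx$ between neighboring pixels. Fessler [1] stacked $A$ and $C$ into one matrix $B\in\mathbb R^{m\times p}$ and studied the cost

$$\Phi(x)=\sum_{i=1}^m\psi_i([Bx-c]_i).\tag{1}$$

We minimize (1) over a product $\mathcal X$ of closed intervals, such as $\mathbb R^p$ or the nonnegative orthant.

Fessler combined De Pierro's convexity argument [2] with Huber's iteration [3] to update groups of pixels in parallel. He also suggested that general-purpose optimizers lose efficiency by ignoring the form of (1). His algorithm reads the entries $b_{ij}$. Often, however, the system model is a program that returns only $Bv$ or $B'u$, where the prime denotes transposition. We call either evaluation a *product*.

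When products are expensive, it is natural to measure $B$ once with test patterns and then do most of the work with a cheaper model. Such a model must be accurate in spectral norm, because an optimizer will apply it to images that depend on the model. Its construction must also avoid any array whose size is quadratic in the number of pixels.

Our main result meets both requirements whenever $B$ has bounded absolute row and column sums. It needs no sparsity, smoothness, locality or low rank, and the test patterns do not depend on $B$. They are supported on random groups of pixels, at logarithmically many densities.

Section II gives the assumptions, and Section III reviews earlier algorithms. Sections IV and V construct the model. Section VI uses it to minimize (1), counting arithmetic as well as products. Section VII proves lower bounds.

## II. ASSUMPTIONS

### *A. The potentials*

Each $\psi_i$ is assumed to satisfy the following conditions.

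C1. $\psi$ is convex, symmetric and not identically zero, with $\psi(0)=0$.

C2. $\psi$ is differentiable away from zero. We put $\dot\psi(0)=0$.

C3. $\omega(t)=\dot\psi(t)/t$ is nonincreasing for $t>0$.

Up to additive constants, this class contains the potentials of [1], including Huber's. It also contains $|t|^a$ for $1\le a\le2$. Three properties follow.

P1. $\psi$ is strictly increasing on $[0,\infty)$, and $\varepsilon^2\omega(\varepsilon)/2\le\psi(\varepsilon)\le\varepsilon^2\omega(\varepsilon)$ for $\varepsilon>0$.

P2. $0\le\dot\psi(t+h)-\dot\psi(t-h)\le4\dot\psi(h)$ for $h>0$.

This is a form of Lemma 1 of [1]. By symmetry, take $t\ge0$. If $t\ge h$, then C3 bounds the difference by $2h\,\omega(t+h)\le2\dot\psi(h)$. Otherwise the difference is at most $2\dot\psi(2h)\le4\dot\psi(h)$.

P3. The average $\psi^\varepsilon(t)=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\psi(t+s)\,ds$ is convex and satisfies $\psi\le\psi^\varepsilon\le\psi+\psi(\varepsilon)$. Its derivative $[\psi(t+\varepsilon)-\psi(t-\varepsilon)]/(2\varepsilon)$ is $2\omega(\varepsilon)$-Lipschitz.

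The Lipschitz bound follows from P2. Integrating P2 gives $\psi(t+s)+\psi(t-s)-2\psi(t)\le4\psi(s)\le4(s/\varepsilon)\psi(\varepsilon)$ for $0\le s\le\varepsilon$, which gives the upper bound on $\psi^\varepsilon$.

### *B. The matrix*

Put $n=\max(m,p,3)$ and $L=\log n$. We assume that

$$\sum_j|b_{ij}|\le1\quad\text{for all }i,\qquad\sum_i|b_{ij}|\le1\quad\text{for all }j.\tag{2}$$

For example, a doubly stochastic blur stacked with horizontal and vertical differences satisfies (2) after division by 5. The factor can be absorbed into the $\psi_i$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We repeatedly use Schur's bound: $\|X\|^2$ is at most the largest absolute row sum times the largest absolute column sum. In particular, $\|B\|\le1$.

Arithmetic is exact. Drawing a random number or evaluating a $\psi_i$ counts as one operation. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of logarithms.

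### *C. Random matrices*

"With high probability" means that, conditionally on all earlier draws, the failure probability is at most $n^{-10}$. We intersect only $O(n^2L^2)$ such events. A *complex Gaussian matrix* has independent circular Gaussian entries of variance one. Write $\|X\|_{(r)}=(\mathbb E\|X\|^r)^{1/r}$. We use three standard facts.

F1. Let $X$ have at most $n$ rows, and columns of squared norm at most $\beta$. Let $X_{\mathcal S}$ retain each column independently with probability $\theta$. With high probability,

$$\tfrac\theta2XX'-O(L\beta)I\preceq X_{\mathcal S}X_{\mathcal S}'\preceq2\theta XX'+O(L\beta)I.$$

This is the matrix Bernstein inequality [4], applied after conjugation by $(\theta XX'+\gamma I)^{-1/2}$ with $\gamma$ a large multiple of $L\beta$.

F2. If $X$ has centered, jointly Gaussian entries and at most $n$ rows and columns, then for $r\ge L$ [4],

$$\|X\|_{(r)}\lesssim\sqrt r\,\max\{\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\}^{1/2}.$$

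If instead $X$ is fixed and $G$ is a complex Gaussian matrix with $k\ge r\ge L$ columns, then the Chevet and Bernstein inequalities [5] give

$$\|XG\|_{(r)}\lesssim\|X\|_F+\sqrt k\,\|X\|,\qquad|[X(GG^*/k-I)]_{ij}|\lesssim\|X_{i\cdot}\|\sqrt{L/k},\tag{3}$$

the latter with high probability.

F3. (Maurey–Pisier [6, Theorem 2.2].) Let $Z$ be a locally Lipschitz matrix function of a centered Gaussian vector $G$, and let $\tilde G$ be an independent copy of $G$. For $r\ge1$,

$$\|Z(G)-\mathbb EZ(G)\|_{(r)}\le\tfrac\pi2\|dZ(G)[\tilde G]\|_{(r)}.$$

## III. EARLIER ALGORITHMS

### *A. Surrogates and momentum*

Suppose that $\Phi$ has a minimizer $x^\star$ over $\mathcal X$, and that we know $x^0\in\mathcal X$ and $R$ with

$$\|x^\star-x^0\|^2\le nR^2.\tag{4}$$

Given a gray-level tolerance $0<\varepsilon\le R$, put $\kappa=R/\varepsilon$. We seek $\hat x\in\mathcal X$ with

$$\Phi(\hat x)-\Phi(x^\star)\le6n\max_i\psi_i(\varepsilon).\tag{5}$$

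By (2) and P3, the smoothed cost has a separable quadratic surrogate of curvature $2\max_i\omega_i(\varepsilon)$. Adding momentum [7], [8] therefore achieves (5) with $O(\kappa)$ products. For general linear systems, randomization cannot improve the corresponding Krylov rates [9], [10]. Faster sampling methods are known when individual entries can be read [11].

### *B. Models built from products*

Karmarkar, O'Carroll and Sidford [12] obtained the exponent $2/3$ for matrix games by balancing the cost of learning a model against the cost of iterating with it. We use their balance in Section VI. Their model has low rank, and their bound on the products spent learning it is of order $\|B\|_F^2/\rho^2$. For a blur of fixed width, $\|B\|_F^2$ is proportional to $n$.

Probing groups of columns goes back to Curtis, Powell and Reid [13]. Recent results give Frobenius-norm approximations with a prescribed sparsity pattern [14], [15] or from a prescribed family [16]. Jambulapati *et al.* [17] recover spectral approximations of Laplacians and M-matrices, adaptively and in $\tilde O(n^2)$ time.

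### *C. The remaining difficulty*

Sparse recovery [18], [19] finds the large entries of each row. Skeleton approximation [20], [21] reconstructs a matrix with diffuse entries from a sample of its rows and columns. Under (2), however, a single row can contain entries of every size. Each size needs a different sampling density, and products mix the sizes together.

Separating them by thresholding noisy estimates introduces a bias. This bias differs between the row sample and the column sample, so the two samples no longer describe the same matrix. Our main technical step makes the bias negligible and controls the remaining noise in spectral norm.

## IV. GROUPED PROBING ALGORITHM

**Theorem 1.** Let $B$ satisfy (2), and let $0<\rho\le1$. There is an algorithm that draws $O(\rho^{-2}\log^{11}n)$ vectors independently of $B$ and receives their products with $B$ or $B'$. In $\tilde O(n\rho^{-7})$ further operations, it constructs a representation of a matrix $\tilde B$ such that

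$$\|B-\tilde B\|\le\rho$$

with probability at least $1-1/n$. The algorithm uses $\tilde O(n\rho^{-2})$ storage. Multiplication by $\tilde B$ or $\tilde B'$ costs $\tilde O(n\rho^{-3})$ operations.

The proof occupies this section and the next. Pad $B$ with zeros to size $n\times n$. Let $K$ be the least power of two above $C_1L^3/\rho^2$, let $q$ be the least even integer above $20\log_2n$, and put

$$k=\lceil C_2KL^6\rceil,\qquad\lambda=L/K.$$

Here $C_1$ and $C_2$ are large absolute constants. If $k>n$, probing the $n$ unit vectors proves the theorem. We therefore assume $k\le n$.

### *A. Splitting by magnitude*

We use the rational threshold function

$$\eta_\tau(z)=z-\frac{z}{1+(z/\tau)^q},\tag{6}$$

applied to matrices entry by entry. The *levels* $\tau$ are the powers of two in $(1/(2nK),\,1/K]$. Define

$$\Delta_\tau=\eta_\tau(B)-\eta_{2\tau}(B).$$

For real $b$, the number $b-\eta_\tau(b)$ has the sign of $b$. Its magnitude increases with $\tau$ and is at most $\min(|b|,\tau)$. Hence $|[\Delta_\tau]_{ij}|\le\min(|b_{ij}|,2\tau)$. It follows that $\|\Delta_\tau\|\le1$, and that each row and column of $\Delta_\tau$ has squared norm at most $2\tau$. Also,

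$$|b|\le\tau/2\quad\Longrightarrow\quad|\eta_\tau(b)-\eta_{2\tau}(b)|\le|\eta_\tau(b)|\le n^{-20}|b|.\tag{7}$$

The algorithm works from small entries to large ones. On reaching level $\tau$, it holds a model $M$ of $B-\eta_\tau(B)$. We will show that the discrepancy $D=B-\eta_\tau(B)-M$ satisfies

$$\|D\|\lesssim L\sqrt\lambda,\qquad\|D_{i\cdot}\|,\ \|D_{\cdot j}\|\lesssim\sqrt\tau,\qquad|D_{ij}|\lesssim\tau/\sqrt\lambda,\tag{8}$$

with constants independent of $C_1$ and $C_2$.

### *B. Recovering a group of columns*

*Lemma 1:* Assume (8). Draw a group $\mathcal S$ containing each column independently with probability $\theta=K\tau$. Let $Z$ be either $\eta_\tau(B)$ or $\Delta_\tau$. With high probability, one can compute a matrix $H$ with $O(K)$ nonzeros per row such that

$$\|H-Z_{\mathcal S}\|\le\sqrt\tau,\qquad\max_{i,j}|[H-Z_{\mathcal S}]_{ij}|\le13\tau.\tag{9}$$

This takes $O(kL)$ products with vectors drawn independently of $B$ and $M$, together with $\tilde O(K^2)$ multiplications by $M$ and $\tilde O(nK^3)$ other operations. The constant in the sparsity bound does not depend on those in (8).

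*Proof:* Apply F1 to $D$, to its individual rows, and to the rows of $B$ truncated at $\tau$. This gives

$$\|D_{\mathcal S}\|\lesssim L^{3/2}\sqrt\tau,\qquad\|D_{i,\mathcal S}\|^2\lesssim K\tau^2,\qquad\sum_{j\in\mathcal S}\min(b_{ij}^2,\tau^2)\lesssim K\tau^2.\tag{10}$$

*Step 1: Locate the large entries.* This is the hashing method of [18], [19]. Assign the members of $\mathcal S$ independently and uniformly to $h$ subgroups, where $h$ is a large multiple of $KL$, and give them independent random signs. Probe with the signed indicator of each subgroup. For each binary digit, also probe with the part of the subgroup whose indices have that digit equal to one.

Fix a row $i$ and an index $j\in\mathcal S$. By (10), the probability that another entry larger than $\tau$ shares the subgroup of $j$ is $O(K/h)$. The remaining entries contribute interference of second moment $O(K\tau^2/h)$ to each of that subgroup's $O(L)$ responses. By Chebyshev's inequality, all of this interference is below $\tau/8$ with probability at least $0.9$.

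On that event the subgroup's response determines $b_{ij}$ within $\tau/8$. If $|b_{ij}|\ge\tau/2$, comparing the magnitudes of the other responses with $\tau/4$ also reveals the digits of $j$.

Repeat $O(L)$ times. Estimate each decoded entry by the median over the repetitions, and retain it if the estimate has magnitude at least $3\tau/8$. With high probability all medians are accurate within $\tau/8$. The retained set $\Omega$ of positions in $B_{\mathcal S}$ then satisfies

$$\{|b_{ij}|\ge\tau/2\}\subseteq\Omega\subseteq\{|b_{ij}|\ge\tau/4\}.$$

By (10) and (2), $\Omega$ has $O(K)$ positions in each row and at most $4/\tau$ in each column. This step uses $O(KL^3)$ products and $\tilde O(nK)$ operations.

Initialize $H$ with these estimates on $\Omega$ and with zeros elsewhere. Its entries differ from those of $\eta_\tau(B)_{\mathcal S}$ by at most $2\tau$. By Schur's bound and (7),

$$e:=\|H-\eta_\tau(B)_{\mathcal S}\|\lesssim\sqrt{K\tau}.$$

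It remains to remove the factor $\sqrt K$.

*Step 2: Evaluate the current model on $\Omega$.* By (10), the rows of $M_{\mathcal S}$ have norm $O(\tau\sqrt K)$. Draw a complex Gaussian matrix $G$ with $d=O(K^2L^3)$ columns, and accumulate $M_{\mathcal S}GG^*/d$ on $\Omega$, one column of $G$ at a time.

By (3), this estimates $M$ on $\Omega$ within $c_1\tau/(q\sqrt K)$, for any desired small constant $c_1$. It uses no products with $B$.

*Step 3: Reduce the noise.* Draw a fresh complex Gaussian matrix $G$ with $k$ columns. The matrix $B_{\mathcal S}G$ takes $2k$ real products. Define

$$E=B_{\mathcal S}-M_{\mathcal S}-H,\qquad Y=M_{\mathcal S}+H+EGG^*/k=B_{\mathcal S}+E(GG^*/k-I).\tag{11}$$

We can compute $EG$, and hence the entries of $Y$ on $\Omega$, up to the error of Step 2. Update

$$H:=1_\Omega\circ f_\tau(Y).\tag{12}$$

Here $\circ$ is the entrywise product. The value $f_\tau(z)$ is the real part of $\eta_\tau$ at the point of the strip $|\operatorname{Im}z|\le\tau/(2q)$ nearest to $z$.

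Before the update, $E=D_{\mathcal S}+\eta_\tau(B)_{\mathcal S}-H$. Thus $\|E\|\le e+O(L^{3/2}\sqrt\tau)$. The rows of $E$ have norm $O(\tau\sqrt K)$ as long as the entrywise error of $H$ is at most $13\tau$.

Lemma 3 of Section V now applies. On $\Omega$, the update with exact $Y$ has entrywise error at most $12\tau$ and spectral error

$$O\big(C_2^{-1/2}L^{-3/2}\big)\,(\|E\|+\sqrt\tau).$$

Since $f_\tau$ is $12q$-Lipschitz, the error of Step 2 adds at most $\tau$ entrywise and $O(c_1\sqrt\tau)$ in spectral norm. The entries outside $\Omega$ contribute at most $n^{-20}$, by (7). For large $C_2$ and small $c_1$, the entrywise bound $13\tau$ is therefore preserved, and

$$e^{\rm new}\le e/4+\sqrt\tau/2.$$

After $O(L)$ subiterations, $e\le\sqrt\tau$. This proves (9) for $Z=\eta_\tau(B)$. For $Z=\Delta_\tau$, perform one more subiteration with $f_\tau-f_{2\tau}$ in place of $f_\tau$. The same estimates apply. □

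### *C. The interpolation step*

Write $\Delta=\Delta_\tau$. Apply Lemma 1 to a group $\mathcal S$ of columns. Apply it also, by transposition, to an independent group $\mathcal T$ of rows.

Dividing the two outputs by $\sqrt\theta$ gives an $n\times|\mathcal S|$ matrix $U$ and a $|\mathcal T|\times n$ matrix $V$. Let $T$ be the matrix that selects the rows in $\mathcal T$ and divides by $\sqrt\theta$. Then

$$\|U-\Delta_{\mathcal S}/\sqrt\theta\|,\ \|V-T\Delta\|\le\sqrt\lambda,\qquad\|U_{i\cdot}\|,\ \|V_{\cdot j}\|\lesssim\sqrt\tau.\tag{13}$$

Form the regularized skeleton (cf. [20], [21])

$$W=TU,\qquad P=(W'W+\lambda I)^{-1},\qquad\hat\Delta=UPW'V.\tag{14}$$

*Lemma 2:* With high probability, $\|W\|\lesssim1$ and $\|\Delta-\hat\Delta\|\lesssim\sqrt\lambda$. Moreover, the rows and columns of $\Delta-\hat\Delta$ have norm $O(\sqrt\tau)$, and its entries are $O(\tau/\sqrt\lambda)$.

*Proof:* By F1 and (13), $\|U\|\lesssim1$ and $\Delta\Delta'\preceq O(1)(UU'+\lambda I)$. Hence $X=U'(UU'+\lambda I)^{-1}\Delta$ satisfies

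$$\|X\|\lesssim1,\qquad\|\Delta-UX\|=\lambda\|(UU'+\lambda I)^{-1}\Delta\|\lesssim\sqrt\lambda.$$

Both $U$ and $\Delta-UX$ are independent of $\mathcal T$ and have rows of norm $O(\sqrt\tau)$. Applying F1 to their transposes, and using (13), gives

$$\|W\|\lesssim1,\qquad\|UP^{1/2}\|\lesssim1,\qquad\|V-WX\|\lesssim\sqrt\lambda.$$

We also have $\|P^{1/2}\|\le\lambda^{-1/2}$ and $\|P^{1/2}W'\|\le1$. The identity

$$\hat\Delta-UX=-\lambda UPX+UPW'(V-WX)$$

now proves the spectral bound. The same estimates give

$$\|PW'V\|\lesssim1,\qquad\|UPW'\|\lesssim1,\qquad\|PW'\|\le\lambda^{-1/2}.$$

Combined with (13), these bound the rows, columns and entries of $\hat\Delta$, respectively. The corresponding bounds for $\Delta$ were given in Section IV-A. □

In the algorithm we replace $P$ by a fixed Chebyshev polynomial in $W'W$ of degree $O(L/\sqrt\lambda)$ that approximates it within $n^{-10}$. Since $\tau\ge1/(2n^2)$, Lemma 2 is unaffected. The matrices $U$, $V$ and $W$ have $O(nK)$ nonzeros, so multiplication by $\hat\Delta$ or $\hat\Delta'$ costs $\tilde O(nK^{3/2})$ operations.

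### *D. Proof of Theorem 1*

Table I collects the steps.

```
Draw all groups and test patterns. Obtain their products.
M := 0
for each level τ < 1/K, in increasing order:
    recover a group of columns of Δ_τ       (Lemma 1)
    recover a group of rows of Δ_τ          (Lemma 1)
    add the skeleton (14) to M, in factored form
end
at τ = 1/K, recover H ≈ η_τ(B)              (Lemma 1)
return M + H
```

TABLE I. THE GROUPED PROBING ALGORITHM. ONLY THE FIRST LINE ACCESSES $B$.

At the lowest level, $M=0$ and $|D_{ij}|\le\min(|b_{ij}|,\tau)$. Thus $\|D\|\le n\tau\le1/K$, and (8) holds.

Passing from $\tau$ to $2\tau$ adds $\Delta-\hat\Delta$ to $D$. By Lemma 2, the spectral errors of the $O(L)$ levels sum to $O(L\sqrt\lambda)$. The row, column and entry bounds sum geometrically. Hence (8) holds at every level.

The constants are not chosen circularly. Those in Lemma 2 depend only on (9) and on the sparsity bound in Lemma 1. They determine the constants in (8), after which we choose $C_2$.

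At $\tau=1/K$, the group contains every column. Therefore

$$\|B-M-H\|\le\|D\|+K^{-1/2}\lesssim L^{3/2}/\sqrt K,$$

which is at most $\rho$ for large $C_1$.

There are $O(kL^2)=O(\rho^{-2}L^{11})$ products, and no test pattern depends on a response. The dominant arithmetic is in Step 2, which makes $\tilde O(K^2)$ multiplications by $M$ at $\tilde O(nK^{3/2})$ operations each. The responses and sparse factors occupy $\tilde O(nK)$ storage. A union bound gives the stated probability. If an exceptional event causes a resource bound to be exceeded, the algorithm stops. □

## V. THE THRESHOLDING SUBITERATION

The update (12) is a form of iterative thresholding [22]. Its special feature is that the interference in $Y$ is circularly symmetric, while the threshold is harmonic near the real axis. The mean value property then cancels the bias, whatever the noise variance in each row. Stefanski [23] used complex noise to remove bias in a related way in measurement error models.

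*Lemma 3:* Let $f$ be $f_\tau$ or $f_\tau-f_{2\tau}$. Then $f$ is $12q$-Lipschitz.

Fix a set $\Omega$ with $O(K)$ positions per row and at most $4/\tau$ per column, and a real matrix $E$ with rows of norm $O(\tau\sqrt K)$. Let $Y=B_{\mathcal S}+E(GG^*/k-I)$ as in (11). For large $C_2$, with high probability $|Y_{ij}-b_{ij}|\le\tau/q$ for all $i,j$, and

$$\|1_\Omega\circ(f(Y)-f(B_{\mathcal S}))\|\lesssim L^{3/2}\sqrt{K/k}\,\big(\|E\|+\sqrt\tau\big).\tag{15}$$

*Proof:* Let $w=z/\tau$ satisfy $|\operatorname{Im}w|\le1/(2q)$. If $|w|\ge1/2$, its angle with the real axis is at most $\pi/(2q)$. Since $q$ is even, $\operatorname{Re}w^q\ge0$. If $|w|<1/2$, then $|1+w^q|\ge1/2$. In both cases,

$$|1+w^q|\ge\tfrac12\max(1,|w|^q).$$

Thus $\eta_\tau$ is analytic on the strip, and its derivative is at most $3+4q\le6q$ in magnitude. It follows that $f$ is $12q$-Lipschitz on $\mathbb C$ and harmonic for $|\operatorname{Im}z|<\tau/(2q)$.

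The entrywise claim follows from (3). To prove (15), put $Z(G)=1_\Omega\circ f(Y)$. We bound its bias and its fluctuation separately. Let $J_i$ be the set of columns that $\Omega$ contains in row $i$, and let $I_j$ be the set of rows that it contains in column $j$.

*The bias.* Let $g_j$ be row $j$ of $G$. Then

$$Y_{ij}=b_{ij}+E_{ij}\delta_j+\xi_{ij},\qquad\delta_j=\frac{\|g_j\|^2}k-1,\qquad\xi_{ij}=\frac1k\sum_{l\ne j}E_{il}\,g_lg_j^*.$$

The first two terms are real. Given $g_j$, the variable $\xi_{ij}$ is a circular Gaussian. By the mean value property, the difference $f(Y_{ij})-f(b_{ij}+E_{ij}\delta_j)$ therefore has mean zero on the event $|\xi_{ij}|<\tau/(2q)$.

The complementary event has probability at most $n^{-10}$, by (3) applied with $E_{ij}$ deleted. Since $\mathbb E\delta_j^2=1/k$ and $\mathbb E|\xi_{ij}|^2\le\|E_{i\cdot}\|^2/k$, the Cauchy–Schwarz inequality gives

$$|\mathbb Ef(Y_{ij})-f(b_{ij})|\le\frac{12q}{\sqrt k}\big(|E_{ij}|+n^{-5}\|E_{i\cdot}\|\big).$$

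For any vector $v$,

$$\|(1_\Omega\circ|E|)v\|^2\le\sum_i\|E_{i\cdot}\|^2\sum_{j\in J_i}v_j^2\lesssim K\tau\|v\|^2.$$

The bias therefore has spectral norm $O(L\sqrt{K\tau/k})$.

*The fluctuation.* The function $f$ is smooth except on finitely many lines parallel to the real axis, and $Y_{ij}$ almost surely avoids them. By the chain rule,

$$dZ(G)[\tilde G]=\operatorname{Re}\big[Q\circ(E\tilde GG^*+EG\tilde G^*)\big]/k,\tag{16}$$

where $Q$ depends only on $G$, is supported on $\Omega$, and has entries of magnitude at most $12q$.

Given $G$, each of the two terms inside the real part has the form $X=Q\circ(\mathsf U\Gamma\mathsf V)$, with $\Gamma$ a complex Gaussian matrix. Put $\Lambda_j=\operatorname{diag}(Q_{\cdot j})$. Then

$$\mathbb E_\Gamma XX^*=\sum_j\|\mathsf V_{\cdot j}\|^2\Lambda_j\mathsf U\mathsf U^*\Lambda_j^*\preceq\sum_j\|\mathsf V_{\cdot j}\|^2\|\mathsf U_{I_j\cdot}\|^2\Lambda_j\Lambda_j^*.$$

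Counting the positions of $\Omega$, and repeating the calculation for $X^*$, gives

$$\begin{aligned}\|\mathbb E_\Gamma XX^*\|&\lesssim q^2K\max_j\|\mathsf V_{\cdot j}\|^2\|\mathsf U_{I_j\cdot}\|^2,\\ \|\mathbb E_\Gamma X^*X\|&\lesssim q^2\tau^{-1}\max_i\|\mathsf U_{i\cdot}\|^2\|\mathsf V_{\cdot J_i}\|^2.\end{aligned}\tag{17}$$

Take $r=\lceil10L\rceil$. A maximum over $n$ indices increases an $L^r$ bound by at most $n^{1/r}\le e$.

Case I: $\mathsf U=E$ and $\mathsf V=G^*/k$. Since $|J_i|\lesssim K\le k$, (3) bounds the $L^r$ norms of both $\mathsf V_{\cdot j}$ and $\mathsf V_{\cdot J_i}$ by $O(k^{-1/2})$.

Case II: $\mathsf U=EG/k$ and $\mathsf V=I$. Since $\|E_{I_j\cdot}\|_F^2\lesssim K\tau\le k\tau$, (3) gives

$$\|\mathsf U_{I_j\cdot}\|_{(r)}\lesssim(\|E\|+\sqrt\tau)/\sqrt k,\qquad\|\mathsf U_{i\cdot}\|_{(r)}\lesssim\tau\sqrt{K/k}.$$

In both cases, the square roots of the quantities in (17) have $L^r$ norm $O\big(q\sqrt{K/k}\,(\|E\|+\sqrt\tau)\big)$. Apply F2 conditionally on $G$, and then apply F3. This yields

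$$\|Z-\mathbb EZ\|_{(r)}\lesssim L^{3/2}\sqrt{K/k}\,(\|E\|+\sqrt\tau).$$

Markov's inequality for the $r$th moment, together with the bias bound, proves (15). □

## VI. THE RESTORATION ALGORITHM

The model depends neither on the data nor on the potentials, so one model serves every image measured with the same $B$.

**Theorem 2.** Assume C1–C3, (2) and (4), and let $\kappa=R/\varepsilon\ge1$. For any $\rho\in[\kappa^{-1/3},1]$, one can achieve (5) with probability at least $1-1/n$ using

$$\tilde O(\rho\kappa)\ \text{products}\qquad\text{and}\qquad\tilde O(n\kappa\rho^{-4})\ \text{other operations}.$$

Both counts include construction of the model.

The choice $\rho=\kappa^{-1/3}$ gives $\tilde O(\kappa^{2/3})$ products and $\tilde O(n\kappa^{7/3})$ other operations. More generally, suppose that a product costs $sn$ operations, with $s\ge1$. Taking $\rho=\max(\kappa^{-1/3},s^{-1/5})$ gives total time

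$$\tilde O\!\left(\frac{sn\kappa}{\min(\kappa^{1/3},s^{1/5})}\right),$$

compared with $O(sn\kappa)$ for the momentum method of Section III-A.

*Proof:* Put $\bar\omega=\max_i\omega_i(\varepsilon)$ and

$$F_i(t)=\frac{\psi_i^\varepsilon(t-c_i)}{2\bar\omega},\qquad F(v)=\sum_iF_i(v_i),\qquad\Psi(x)=F(Bx)+\frac{\|x-x^0\|^2}{2\kappa^2}.$$

By P3, $\nabla F$ is 1-Lipschitz. By P1, P3 and (4),

$$2\bar\omega\Psi(x^\star)\le\Phi(x^\star)+2n\bar\omega\varepsilon^2.$$

Since $2\bar\omega F(Bx)\ge\Phi(x^\star)$ on $\mathcal X$, the minimizer $\bar x$ of $\Psi$ over $\mathcal X$ satisfies $\|\bar x-x^0\|^2\le2nR^2$.

It suffices to find $x$ with $\|x-\bar x\|^2\le n\varepsilon^2/2$. Indeed, $\nabla\Psi$ is 2-Lipschitz, so one projected gradient step from $x$ gives $\hat x\in\mathcal X$ with $\Psi(\hat x)\le\Psi(\bar x)+\|x-\bar x\|^2$. Then $\Phi(\hat x)\le\Phi(x^\star)+3n\bar\omega\varepsilon^2$, and P1 gives (5).

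Put $u=x/\kappa$. Let $\mathcal N$ be the normal cone map of $\mathcal X/\kappa$, and let $F^*$ be the convex conjugate of $F$. Define

$$\mathcal M(u,w)=\big(u-x^0/\kappa+\mathcal N(u),\ \partial F^*(w)\big),\qquad J_B(u,w)=\kappa(B'w,\,-Bu).$$

The operator $\mathcal M$ is maximal and 1-strongly monotone, and $J_B$ is skew-symmetric. The zero of $\mathcal M+J_B$ is $\bar z=(\bar x/\kappa,\nabla F(B\bar x))$. The starting point $(x^0/\kappa,\nabla F(Bx^0))$ is within $2\sqrt nR$ of $\bar z$. We must reduce this distance to $\sqrt nR/(2\kappa^2)$.

Construct $\tilde B$ by Theorem 1, and apply Lemma 4 below twice.

*Outer iteration.* Use the splitting $(\mathcal M+J_{\tilde B})+J_{B-\tilde B}$, with $\beta=\rho\kappa$ and step $h=1/(2\rho\kappa)$. This takes $\tilde O(\rho\kappa)$ steps, each with $O(1)$ products and one resolvent.

*Inner iteration.* The resolvent at $v$ is the zero of

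$$z\mapsto(z-v+h\mathcal Mz)+hJ_{\tilde B}z.$$

The first part is 1-strongly monotone, and the second has norm at most $1/\rho$. Starting from the outer iterate, Lemma 4 finds this zero in $\tilde O(1/\rho)$ steps. Each uses $O(1)$ multiplications by $\tilde B$ or $\tilde B'$, and one resolvent of $\mathcal M$ with a parameter $h'$ of order $1/\kappa$.

*Scalar subproblems.* The $u$ part of that resolvent is an affine map followed by clipping. Its $w$ part is $w_i=\dot F_i(t_i)$, where $t_i$ solves an increasing scalar equation $\dot F_i(t_i)+h't_i=a_i$.

The root is an $O(\kappa)$-Lipschitz function of the inner and outer iterates, and equals $[B\bar x]_i$ when both equal $\bar z$. By Lemma 4, both iterates stay within $O(\sqrt nR)$ of $\bar z$. The root therefore lies within $O(\kappa\sqrt nR)$ of $[Bx^0]_i$. The error bound in Lemma 4 shows that absolute accuracy $R/(2\kappa)^{O(1)}$ per coordinate suffices in all resolvents. Bisection attains it with $O(\log(n\kappa))$ evaluations.

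In total we use $\tilde O(\rho^{-2}+\rho\kappa)$ products and $\tilde O(n\rho^{-7}+n\kappa\rho^{-3})$ other operations. Since $\rho^{-3}\le\kappa$, the theorem follows. □

The lemma is the forward-backward-forward estimate of Tseng [24].

*Lemma 4:* Let $\mathcal M$ be maximal and 1-strongly monotone. Let $J$ be skew-symmetric with $\|J\|\le\beta$, where $\beta\ge1$, and let $\bar z$ be the zero of $\mathcal M+J$. With $h=1/(2\beta)$, define

$$z^+=(I+h\mathcal M)^{-1}(z-hJz),\qquad z^{\rm new}=z^+-hJ(z^+-z).$$

Then $\|z^+-z\|\le2\|z-\bar z\|$. If each resolvent is computed within $e$, the distance to $\bar z$ after $t$ steps from $z^0$ is at most $(1-h/4)^t\|z^0-\bar z\|+6e/h$.

*Proof:* We have $z-z^{\rm new}\in h(\mathcal M+J)z^+$ and $\|z^{\rm new}-z^+\|\le\|z-z^+\|/2$. Expanding the square and using strong monotonicity,

$$\begin{aligned}\|z^{\rm new}-\bar z\|^2&\le\|z-\bar z\|^2-\tfrac34\|z-z^+\|^2-2h\|z^+-\bar z\|^2\\&\le(1-h/2)\|z-\bar z\|^2.\end{aligned}$$

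The first line also bounds $\|z^+-z\|$. An error $e$ in $z^+$ changes $z^{\rm new}$ by at most $3e/2$, and these errors sum geometrically. □

## VII. LOWER BOUNDS

In this section an algorithm accesses $B$ only through products. It may choose them adaptively and may perform unlimited other computation.

**Theorem 3.** Let every $\psi_i$ equal one $\psi$ satisfying C1–C3. Let $\mathcal X=\mathbb R^n$, $x^0=0$, $R>0$ and $N\ge2$.

(a) For every deterministic algorithm using $N$ products, there is an instance satisfying (4), with $B$ doubly stochastic and $n=O(N^2)$, on which

$$\Phi(\hat x)-\Phi(x^\star)\ge n\,\psi\!\left(\frac R{8(N+1)}\right).$$

(b) For every randomized algorithm using $N$ products, there is such an instance, with $n=O(N)$, on which with probability at least $3/4$,

$$\Phi(\hat x)-\Phi(x^\star)\ge n\,\psi\!\left(\frac{c_0R}{N^{3/2}\log N}\right).$$

Here $c_0>0$ is an absolute constant.

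(c) For small $\rho$ and a suitable $n$ of order $\rho^{-2}$, achieving $\|B-\tilde B\|\le\rho$ with probability $2/3$ for every $B$ satisfying (2) requires $\Omega(\rho^{-2})$ products.

Convexity gives $6\psi(\varepsilon)\le\psi(6\varepsilon)$. For large $\kappa$, achieving (5) in the worst case therefore requires $\Omega(\kappa)$ products deterministically and $\Omega((\kappa/\log\kappa)^{2/3})$ products with randomization.

*Proof:* We first reduce (a) and (b) to signed linear systems. Let $T$ be a known $d\times d$ doubly stochastic matrix. Suppose that $|H|\le T$ entrywise, and that $Hz^\star=y$ with $\|z^\star\|^2\le dR^2$. Set

$$B=\frac12\begin{bmatrix}T+H&T-H\\T-H&T+H\end{bmatrix},\qquad c=\begin{bmatrix}y\\-y\end{bmatrix},\qquad n=2d.$$

Then $B$ is doubly stochastic, and each product with $B$ or $B'$ can be simulated by one with $H$ or $H'$. The point $x^\star=(z^\star,-z^\star)$ has zero cost and satisfies (4). For an output $\hat x=(x_1,x_2)$, put $\hat z=(x_1-x_2)/2$. Symmetry and convexity give

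$$\Phi(\hat x)\ge n\,\psi(\|H\hat z-y\|_1/d).\tag{18}$$

We treat $H\hat z$ as product number $N+1$.

### *A. Deterministic algorithms*

We adapt the resisting-oracle method of [25]. Use $N+1$ blocks of size $b=2(N+1)$. Given at most $N+1$ vectors in $\mathbb R^b$, consider the part of $[-1,1]^b$ orthogonal to them. Any extreme point of this set has at least $b/2$ coordinates equal to $\pm1$.

Put $u_1=\mathbf1$. When query $t$ arrives, choose such an extreme point $v_t$ orthogonal to block $t$ of the first $t$ queries. If $t\le N$, likewise choose $u_{t+1}$ orthogonal to their block $t+1$. Define

$$\zeta_t(z)=v_t'z_t/\|v_t\|^2,\qquad\zeta_0=0,\qquad[Hz]_t=\tfrac14u_t\big(\zeta_t(z)-\zeta_{t-1}(z)\big).$$

By orthogonality, the answer to query $t$, whether forward or transposed, involves only $u_1,\dots,u_t$ and $v_1,\dots,v_t$. The construction is therefore consistent.

The matrix $H$ is block bidiagonal, with entries at most $1/(2b)$ in magnitude. We take $T$ to be the cyclic block bidiagonal matrix whose nonzero entries equal $1/(2b)$.

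Let $y$ equal $Ru_1/4$ in the first block and zero elsewhere. Then $z_t^\star=Rv_t$ solves $Hz^\star=y$, whereas $\zeta_{N+1}(\hat z)=0$. Telescoping gives $\|H\hat z-y\|_1\ge bR/8$, and (18) proves (a).

### *B. Randomized algorithms*

We use a hidden Gaussian block, as in [10]. Let $d=2(N+1)$, and let $G_d$ denote a $d\times d$ matrix of independent real standard Gaussians. Write $G=G_d$, and let $\sigma$ denote the least singular value.

Fix the algorithm's random choices and let it query $G$. Let $\mathcal V$ and $\mathcal U$ be the spans of its forward and transposed queries. Successive Gaussian conditioning shows that, given the transcript,

$$G=G_0+\Pi_{\mathcal U^\perp}\tilde G\,\Pi_{\mathcal V^\perp}\tag{19}$$

in distribution. Here $G_0$ is known, $\tilde G$ is a fresh Gaussian matrix, and $\Pi$ denotes orthogonal projection.

Choose a subspace $\mathcal W$ of dimension $d/2$ orthogonal to $\mathcal V$ and to $G'\mathcal U$. On $\mathcal W$, the matrix $G$ acts as $\Pi_{\mathcal U^\perp}\tilde G$, independently of its action on $\mathcal W^\perp$.

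For $v\in\mathcal W$, adding a vector of $\mathcal W^\perp$ cancels the component of $Gv$ in $G\mathcal W^\perp$ and does not decrease $\|v\|$. What remains of $Gv$ is a contraction of rank at most $d/2$ applied to $\tilde Gv$. This contraction is independent of the restriction of $\tilde G$ to $\mathcal W$. Consequently,

$$\Pr\{\sigma(G)\le s\mid\text{transcript}\}\ge\Pr\{\sigma(G_{d/2})\le s\}.\tag{20}$$

Edelman's density formula [26] gives

$$\lim_{s\downarrow0}\frac{\Pr\{\sigma(G_d)\le s\}}s=\frac{\sqrt2\,\Gamma((d+1)/2)}{\Gamma(d/2)},$$

which is of order $\sqrt d$.

Let $z$ be the last query. For $0<t<1$ and $\ell>0$, let $\mathcal E$ be the event that $\|Gz-e_1\|_1\le t$ and $\|z\|\le\ell$. This event is determined by the transcript.

The left singular vector $u$ belonging to $\sigma(G)$ is, up to sign, uniform on the sphere and independent of $\sigma(G)$. On $\mathcal E\cap\{\sigma(G)\le s\}$ it satisfies $|u_1|\le t\|u\|_\infty+s\ell$. By (20),

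$$\Pr(\mathcal E)\Pr\{\sigma(G_{d/2})\le s\}\le\Pr\{\sigma(G)\le s\}\Pr\{|u_1|\le t\|u\|_\infty+s\ell\}.$$

Divide by $s$, let $s\downarrow0$, and then let $\ell\to\infty$. With $g$ a standard Gaussian vector, we obtain

$$\Pr\{\|Gz-e_1\|_1\le t\}\lesssim\Pr\{|g_1|\le t\max_{j>1}|g_j|\}\lesssim t\sqrt{\log d}.\tag{21}$$

Choose $a$ of order $\sqrt{\log d}$ so that $\max|G_{ij}|\le a$ with probability at least $0.95$. Put

$$\gamma=R\sqrt d/10,\qquad H=G/(ad),\qquad y=\gamma e_1/(ad),\qquad T=\mathbf{11}'/d.$$

The reciprocal of $\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the other rows. It is distributed as $|g_1|$. Thus $z^\star=\gamma G^{-1}e_1$ satisfies $\|z^\star\|^2\le dR^2$ with probability at least $0.9$.

Apply (21) to $z=\hat z/\gamma$, with $t$ a small multiple of $(\log d)^{-1/2}$. With probability at least $0.8$, the instance is admissible and

$$\|H\hat z-y\|_1/d\ge\frac{\gamma t}{ad^2}\ge\frac{c_0R}{N^{3/2}\log N}.$$

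Averaging over the algorithm's random choices and then fixing $G$ gives one admissible instance with this failure probability. Together with (18), this proves (b).

### *C. Model recovery*

Take $d=\lfloor1/(5\rho^2)\rfloor$ and $B=G/d$. As $d\to\infty$, condition (2) holds with probability tending to one. After at most $d/2$ products, the hidden term in (19) has norm at least $\sqrt d/2$, again with probability tending to one.

That term is equally likely to appear with either sign. Any estimate of $B$ therefore has error at least $1/(2\sqrt d)>\rho$ with probability at least $1/2-o(1)$. This proves (c). □

## VIII. DISCUSSION

The upper bounds are asymptotic. Their logarithmic factors are large, and we have not analyzed rounding errors or tested an implementation. Theorem 2 reduces total time only when a product costs substantially more than $n$ operations. The lower bounds do not apply to methods that read individual entries, such as grouped coordinate descent.

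The exponents in the numbers of products are optimal, but we make no such claim for the decoding time. It remains open whether $\tilde O(n\rho^{-2})$ operations, the cost of reading the responses, are enough.
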